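# Exactly distribution-free convex risk minimization with mixed volume sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider minimizing the expectation $F$ of a random convex Lipschitz loss on $\mathbb R^d$, when the data distribution is known only through $n$ i.i.d. examples. We construct an estimator $\hat w$ that has exactly the distribution of the minimizer of the *population* objective $F(w)-\xi^\top w$, where $\xi$ is a random vector with a known law. Thus the population gradient at $\hat w$ is distribution-free at finite sample size. For 1-Lipschitz losses we obtain $\mathbb E\,\xi=0$ and $\|\xi\|^2\sim\mathrm{Beta}(\frac d2,\frac{n-d}2+1)$. The estimator selects $d$ examples by a nonlinear form of volume sampling and uses the others to weight the selection. We determine all laws attainable by a distribution-free estimator, and show that the Beta law above is optimal. For assignment problems the estimator is deterministic and runs in polynomial time. In particular, optimal transport turns any $n$ i.i.d. points with a density into $n+1$ convex cells whose true probabilities are exactly uniform on the simplex.

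## 1 INTRODUCTION

The error of a fitted model $\hat w$ is often best described by the gradient $\nabla F(\hat w)$ of the population risk. In quantile regression this vector lists the coverage errors along the features. In an assignment problem it gives the fraction of the population sent to each class. For the square loss it is a fixed invertible linear map applied to $\hat w-w^*$, where $w^*$ is the optimum.

Two exact finite-sample results about this vector motivate our work. Dereziński, Warmuth and Hsu [7] showed that for the square loss its mean becomes zero once an i.i.d. sample is augmented with $d$ points drawn in proportion to their squared volume. For a scalar quantile, the whole law is known: the population mass below an order statistic has a Beta distribution, for any continuous data distribution [20]. We show that a form of volume sampling extends the second result to convex Lipschitz losses in every dimension.

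Our starting point is a change of variables. If $\xi$ has density $p$ and $F$ is smooth, then the minimizer of $F(w)-\xi^\top w$ has density

$$
\underbrace{\det\nabla^2F(w)}_{\text{degree }d\text{ in the data distribution}}\ \cdot\ \underbrace{p(\nabla F(w))}_{\text{degree }k\text{ if }\deg p=k}. \tag{1}
$$

The first factor has a nonnegative unbiased estimate from $d$ examples, which for the square loss is proportional to their squared volume. For suitable $p$, the second factor has one from $k$ further examples. Ordinarily, normalizing an estimated density would bring the bias back. Here no normalization is needed. After averaging over the choice of the $d$ examples, the estimate has total mass at most one *for every dataset*, and exactly one under a natural growth condition. We can therefore sample from it directly.

This leads to three results:

1. From an i.i.d. sample alone, we reproduce exactly the law of the randomly tilted population minimizer. No smoothness, strong convexity or complexity assumption is needed.
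2. We characterize all distribution-free laws of $\nabla F(\hat w)$, show that our estimator is essentially the only way to obtain them, and find the optimal one.
3. We give a deterministic multivariate analogue of order statistics, computed by linear programming, with an exact Dirichlet law.

**Related work.** Unbiased least squares under volume-rescaled sampling is developed in [7, 8]. Those results concern the square loss and use points that are not i.i.d. For general convex losses, empirical subdifferentials need not converge uniformly [18], and an empirical minimizer can have a large population gradient at every sample size [1]. Areces, Duchi and Sommers [2] recently proved that regularized empirical risk minimization with a random tilt has stationarity residual of order $\sqrt{d/n}$. Random tilts are also the basis of objective perturbation [6]. We obtain an exact distribution at the rate of [2], with a different estimator.

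Quantile regression has a coverage bias of order $d/n$ [3]. Conformal methods remove this bias by refitting at each test point [9]. Exact laws conditional on the sample are known for Tukey's blocks, which are cut off one at a time [19], and for the violation probability of fully supported random convex programs [5]. Robbins [16] characterized distribution-free tolerance limits on the line, and our converse is a multivariate counterpart. Optimal transport ranks of the sample points are distribution-free [10]. Ndiaye [12] uses cells like those of Corollary 7 for conformal prediction, where exchangeability gives their expected masses. We are not aware of an earlier determination of the joint law of those masses.

Our tools are classical: unbiased estimation of polynomial functionals [11], polar forms [15], and mixed Monge–Ampère measures, whose total mass is a mixed volume [13]. Weighted versions of this mass invariance appear in convex and complex geometry [4, 14]. To our knowledge, their use to construct estimators is new.

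**Notations and assumptions.** Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $h_K(v)=\max_{u\in K}u^\top v$. Let $\mathcal F_K$ be the set of convex $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$ and all subgradients in $K$. The last condition is equivalent to $f(w)-f(v)\le h_K(w-v)$ for all $w,v$. Under locally uniform convergence, $\mathcal F_K$ is a compact metrizable convex set.

We identify an example with its loss function, ignoring additive constants. The data distribution $D$ is any Borel probability measure on $\mathcal F_K$, and its risk is $F=\mathbb E_D f\in\mathcal F_K$.

We write $w_F(u)$ for the minimizer of $F(w)-u^\top w$ if it exists and is unique, and set $w_F(u)=\bot$ otherwise. The set of minimizers is $\partial F^*(u)$, where $F^*$ is the convex conjugate. Hence, for almost every $u$, it is a singleton if $u\in R_F:=\operatorname{int}\operatorname{dom}F^*$ and is empty otherwise. The support function of $\operatorname{dom}F^*$ is $v\mapsto\lim_{t\to\infty}F(tv)/t$. See [17, §§13, 23, 25].

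A loss is *full* if $f(tv)/t\to h_K(v)$ for every $v$, or equivalently if $R_f=\operatorname{int}K$. For instance, the spatial median loss $\|w-z\|$ is full for the unit ball. Mixtures of full losses are full.

### 1.1 Statistical Results

We first specify the admissible laws of the tilt.

**Definition 1.** A probability density $p$ on $K$ is a *Bernstein density of order $k\ge 0$* if $p(u)=\Psi(u,\dots,u)$ for a function $\Psi:K^k\to[0,\infty)$ that is symmetric and affine in each argument.

There are two main examples.

* On the unit ball, let $k=2m$ and $p(u)\propto(1-\|u\|^2)^m$. Then $\Psi(g_1,\dots,g_k)$ is proportional to the sum, over perfect matchings $M$ of $\{1,\dots,k\}$, of $\prod_{\{i,j\}\in M}(1-g_i^\top g_j)$.
* On a simplex with barycentric coordinates $u_0,\dots,u_d$, let $p(u)\propto\prod_j u_j^{m_j}$, where the $m_j$ are nonnegative integers with sum $k$. Then $\Psi$ is proportional to the sum of $\prod_i g_{i,j_i}$ over sequences $(j_1,\dots,j_k)$ in which each $j$ appears $m_j$ times.

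Fix a Bernstein density $p$ of order $k$, and let $n=k+d$. For $f\in\mathcal F_K$, let $\nu_f$ be the restriction to $\mathbb R^d$ of the law of $w_f(\xi)$, where $\xi\sim p$. Let $\mathrm{MD}(H_1,\dots,H_d)$ be the mixed discriminant, that is, the symmetric multilinear function with $\mathrm{MD}(H,\dots,H)=\det H$.

**Definition 2.** For $f_1,\dots,f_n\in\mathcal F_K$, put $f_T=\frac1{|T|}\sum_{i\in T}f_i$. The *mixed volume sampling* measure is

$$
Q(f_1,\dots,f_n)=\frac1{n!}\sum_{\emptyset\ne T\subseteq\{1,\dots,n\}}(-1)^{n-|T|}\,|T|^n\,\nu_{f_T}. \tag{2}
$$

This is a jackknife applied to the distribution of the tilted empirical minimizer. Despite the alternating signs, it is a measure from which one can sample.

**Theorem 1.** *For all $f_1,\dots,f_n\in\mathcal F_K$, the measure $Q(f_1,\dots,f_n)$ is nonnegative and has total mass at most one. Its mass is exactly one if every $f_i$ is full. If the losses are $C^2$, then it has density*

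$$
q(w)=\binom nd^{-1}\sum_{|S|=d}\mathrm{MD}\big(\nabla^2f_i(w):i\in S\big)\;\Psi\big(\nabla f_i(w):i\notin S\big). \tag{3}
$$

For losses $\ell_i(x_i^\top w)$, the mixed discriminant equals $\frac1{d!}\det(X_S)^2\prod_{i\in S}\ell_i''(x_i^\top w)$, where $X_S$ has rows $x_i^\top$, $i\in S$. This is the volume factor of [7], weighted by curvature.

Our estimator $\hat w$ is a draw from $Q(f_1,\dots,f_n)$. With the remaining probability it abstains and returns $\bot$.

**Theorem 2.** *Let $D$ be any distribution on $\mathcal F_K$, with risk $F$, and let $f_1,\dots,f_n$ be i.i.d. from $D$. Then*

$$
\hat w\ \overset{\mathrm{law}}{=}\ w_F(\xi),\qquad \xi\sim p .
$$

*In particular, if the losses are full and $F$ is differentiable, then $\nabla F(\hat w)\sim p$.*

Without differentiability, $\xi$ can be coupled with $\hat w$ so that $\xi\in\partial F(\hat w)$ whenever $\hat w\neq\bot$. The probability of abstaining is the probability that the tilted population problem has no solution.

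Integrating the first example in polar coordinates gives the following.

**Corollary 3.** *Let the losses be convex and 1-Lipschitz, and let $n-d\ge0$ be even. Then Theorem 2 holds with a rotation invariant $\xi$ such that*

$$
\|\xi\|^2\sim\mathrm{Beta}\Big(\frac d2,\ \frac{n-d}2+1\Big).
$$

*If the losses are full and $F$ is differentiable, then*

$$
\mathbb E\big[\nabla F(\hat w)\big]=0,\qquad \mathbb E\big[\nabla F(\hat w)\nabla F(\hat w)^\top\big]=\frac{I}{n+2}.
$$

**Remark.** Over a compact convex domain $\Theta$, one can avoid both fullness and abstention. Apply the corollary to the losses $(f+2\operatorname{dist}(\cdot,\Theta))/3$, and replace any output not in $\Theta$ by a fixed point of $\Theta$. If $3\|\xi\|<1$, projecting onto $\Theta$ decreases the tilted objective. The minimizer then lies in $\Theta$, and $3\xi\in\partial F(\hat w)+N_\Theta(\hat w)$, where $N_\Theta$ is the normal cone. Otherwise the stationarity residual is at most $1\le3\|\xi\|$. Hence

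$$
\mathbb E\operatorname{dist}\big(0,\partial F(\hat w)+N_\Theta(\hat w)\big)^2\le \frac{9d}{n+2}.
$$

We next show that the construction is exhaustive. Call a loss *regular* if it is full, differentiable and strictly convex. Call a randomized estimator *distribution-free with law $\pi$* if $\nabla F(\hat w)\sim\pi$ for every finitely supported distribution on regular losses.

**Theorem 4.** *A distribution-free estimator with law $\pi$ based on $n$ i.i.d. examples exists if and only if $n\ge d$ and $\pi$ has a Bernstein density of order $n-d$. On regular losses, any such estimator applied to a randomly permuted sample has output distribution $Q(f_1,\dots,f_n)$.*

Thus exactly $d$ examples must be spent on the determinant in (1). The characterization also identifies the best possible accuracy.

**Theorem 5.** *Suppose $K=-K$, and let $\|\cdot\|_K$ be the norm with unit ball $K$. For every distribution-free estimator based on $n$ examples, $\|\nabla F(\hat w)\|_K^2$ stochastically dominates $\mathrm{Beta}(\frac d2,\frac{n-d}2+1)$.*

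So Corollary 3 is optimal among distribution-free estimators, at every confidence level simultaneously.

### 1.2 A Median Regression Example

Consider the loss $|x^\top w-y|$. Assume that $\|x\|\le1$, that $\mathbb E[xx^\top]$ is invertible, and that $y$ has no atoms given $x$. We do not assume a linear model.

For each $d$-subset $S$ with $X_S$ invertible, let $w_S=X_S^{-1}y_S$ be the interpolating solution. Almost surely all other residuals at $w_S$ are nonzero. Smoothing the absolute value in (3) and passing to the limit (Lemma 8) gives

$$
Q(\{w_S\})=\frac{2^d\,|\det X_S|}{d!\binom nd}\ \Psi\big(x_i\operatorname{sign}(x_i^\top w_S-y_i):i\notin S\big),
$$

and $Q$ has no other mass. Each interpolating solution is weighted by its volume and by how well it balances the remaining signs. If $d=1$ and $x\equiv1$, the $\Psi$ of Corollary 3 vanishes unless the signs split evenly, and $\hat w$ is the sample median.

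In general, $R_F$ has support function $\mathbb E|x^\top v|$, so it is symmetric about the origin. Given $\hat w\ne\bot$, the gradient $\nabla F(\hat w)$ has the law of $\xi$ conditioned on $R_F$. Therefore a fresh example satisfies

$$
\mathbb E\big[\,x\operatorname{sign}(x^\top\hat w-y)\ \big|\ \hat w\ne\bot\big]=0 .
$$

A single linear predictor thus has expected coverage exactly $\frac12$ on every group whose indicator is linear in $x$, even if the groups overlap. It abstains with probability at most $\Pr(\|\xi\|\ge\rho)$, where $\rho=\min_{\|v\|=1}\mathbb E|x^\top v|$.

### 1.3 Sampling Algorithms

We do not know a polynomial-time sampler for $Q$ in general. For assignment problems, however, $Q$ is a point mass that is easy to compute.

Let an example be a vector $z=(z_0,\dots,z_d)$ of scores for $d+1$ classes. Fix positive integers $c_0,\dots,c_d$ with sum $n+1$.

> **Algorithm 1: Multivariate order statistics**
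>
> 1. **Input:** $n$ score vectors and the counts $c_0,\dots,c_d$.
> 2. For each $j$, compute the maximum total score $V_j$ of an assignment that sends $c_j-1$ examples to class $j$ and $c_l$ examples to every class $l\ne j$.
> 3. **Return** the cells $C_j=\{z:\ z_j+V_j>z_l+V_l\text{ for all }l\ne j\}$.

The algorithm solves $d+1$ linear assignment problems.

**Theorem 6.** *Let the score vectors be i.i.d. from any distribution $P$ under which $z_j-z_l$ has no atoms for $j\ne l$. Then*

$$
\big(P(C_0),\dots,P(C_d)\big)\sim\mathrm{Dirichlet}(c_0,\dots,c_d).
$$

With $\alpha=c/(n+1)$, the covariance of this vector is $(\operatorname{diag}\alpha-\alpha\alpha^\top)/(n+2)$. To first order, this equals the covariance of the class frequencies in a multinomial sample of size $n$.

Taking $d=n$, all $c_j=1$ and $z_j=a_j^\top x$ gives the following.

**Corollary 7.** *Let $x_1,\dots,x_n$ be i.i.d. from a distribution $P$ on $\mathbb R^s$ that gives no mass to hyperplanes. Fix distinct reference points $a_0,\dots,a_n\in\mathbb R^s$. Let $V_j$ be the largest total inner product of a matching between the sample and the reference points other than $a_j$. Then the probabilities of the $n+1$ convex cells*

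$$
C_j=\{x:\ a_j^\top x+V_j>a_l^\top x+V_l\text{ for all }l\ne j\}
$$

*are uniformly distributed on the simplex. In particular, the union of any $r$ cells with prespecified indices, $1\le r\le n$, has probability distributed as $\mathrm{Beta}(r,n+1-r)$.*

For $s=1$, these cells are the gaps determined by the order statistics. In higher dimensions, choosing the $r$ innermost reference points gives a center-outward tolerance region with an exact coverage law and no sample splitting.

## 2 MIXED VOLUME SAMPLING

We write $\mu(h)=\int h\,d\mu$, and $C_c$ for the continuous functions of compact support on $\mathbb R^d$. The first lemma, proved in Appendix A, lets us pass from smooth losses to arbitrary ones.

**Lemma 8.** *For each $h\in C_c$, the map $f\mapsto\nu_f(h)$ is continuous on $\mathcal F_K$. If $f$ is $C^2$, then $\nu_f$ has density $p(\nabla f)\det\nabla^2f$.*

The next lemma plays the role that the Cauchy–Binet formula plays for volume sampling.

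**Lemma 9.** *For each $h\in C_c$, the function $Q(f_1,\dots,f_n)(h)$ is continuous, symmetric and affine in each $f_i$. Moreover, $Q$ is a nonnegative measure, $Q(f,\dots,f)=\nu_f$, and $Q$ has density (3) when the losses are $C^2$.*

**Proof.** Continuity follows from (2) and Lemma 8.

Suppose first that the losses are $C^2$, and write $q[f_1,\dots,f_n]$ for the function in (3). It is symmetric and affine in each loss. By Lemma 8, $q[f,\dots,f]$ is the density of $\nu_f$. Therefore $|T|^n\nu_{f_T}$ has density

$$
\sum_{(i_1,\dots,i_n)\in T^n}q[f_{i_1},\dots,f_{i_n}].
$$

Substitute this into (2). By inclusion–exclusion, a sequence $(i_1,\dots,i_n)$ survives only if it contains every index. There are $n!$ such sequences, and each contributes $q[f_1,\dots,f_n]$. This proves (3).

For vectors $v_1,\dots,v_d$, comparing coefficients in $\det(\sum_it_iv_iv_i^\top)=t_1\cdots t_d\det(v_1,\dots,v_d)^2$ gives

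$$
\mathrm{MD}(v_1v_1^\top,\dots,v_dv_d^\top)=\frac{\det(v_1,\dots,v_d)^2}{d!}\ge0.
$$

By multilinearity, $\mathrm{MD}$ is nonnegative on positive semidefinite matrices. All gradients lie in $K$, where $\Psi\ge0$. Hence $q\ge0$.

Finally, the smooth members of $\mathcal F_K$ form a dense convex subset, as one sees by convolving with a mollifier and subtracting the value at zero. Symmetry, affinity, the identity on the diagonal, and the inequality $Q(h)\ge0$ for $h\ge0$ all extend by continuity. ∎

**Proof of Theorem 1.** It remains to bound the mass. If every $f_i$ is full, then so is every $f_T$, and each $\nu_{f_T}$ is a probability measure. Therefore

$$
Q(\mathbb R^d)=\frac1{n!}\sum_{T}(-1)^{n-|T|}|T|^n=1,
$$

because the sum counts the surjections from an $n$-element set onto itself.

For general losses, let $B$ be an open ball centered at zero, and define

$$
\tilde f_i(w)=\min_{v\in\overline B}\big\{f_i(v)+h_K(w-v)\big\}.
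$$

This function is convex. It agrees with $f_i$ on $B$, since $f_i(w)\le f_i(v)+h_K(w-v)$. Subadditivity of $h_K$ shows that $\tilde f_i\in\mathcal F_K$. Since $\tilde f_i-h_K$ is bounded, $\tilde f_i$ is full.

Whether a point is the unique minimizer of a convex function depends only on the values of that function near the point. So $\nu_{f_T}$ and $\nu_{\tilde f_T}$ agree on $B$ for every $T$. By (2) and nonnegativity,

$$
Q(f_1,\dots,f_n)(B)=Q(\tilde f_1,\dots,\tilde f_n)(B)\le1 .
$$

Letting $B$ increase to $\mathbb R^d$ completes the proof. ∎

**Proof of Theorem 2.** By Lemma 9 and Theorem 1, $Q$ is a measurable sub-probability kernel, so the estimator is well defined.

Every continuous affine $\Lambda:\mathcal F_K\to\mathbb R$ satisfies $\mathbb E\Lambda(f)=\Lambda(F)$. Indeed, the average of $N$ independent losses converges almost surely to $F$ on a countable dense set. Since the losses are uniformly Lipschitz, it converges locally uniformly. Now let $N\to\infty$ in $\Lambda(\frac1N\sum_i f_i)=\frac1N\sum_i\Lambda(f_i)$.

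Apply this fact to each of the $n$ independent arguments of $Q$ in turn. For $h\in C_c$, with the convention $h(\bot)=0$,

$$
\mathbb E\,h(\hat w)=\mathbb E\big[Q(f_1,\dots,f_n)(h)\big]=Q(F,\dots,F)(h)=\nu_F(h).
$$

The laws of $\hat w$ and $w_F(\xi)$ agree on $\mathbb R^d$, so they also give the same mass to $\bot$. ∎

## 3 DISTRIBUTION-FREE ESTIMATORS

To prove the converse, we test an arbitrary estimator on losses that are quadratic near the origin. They are constructed in Appendix B.

**Lemma 10.** *For every $g\in\operatorname{int}K$ and every positive definite $H$, there is a regular loss $f$ with $\nabla f(w)=g+Hw$ in a neighborhood of zero.*

**Proof of Theorem 4.** Sufficiency follows from Theorem 2. For necessity, let $A(f_1,\dots,f_n)$ be the output distribution of a distribution-free estimator with law $\pi$.

Let $\mathcal P_n$ be the cone of functions on the probability simplex in $\mathbb R^N$ that are given by homogeneous polynomials of degree $n$ with nonnegative coefficients. The monomials of degree $n$ are linearly independent on the simplex, so $\mathcal P_n$ is closed under finite pointwise limits.

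Take regular losses $f_1,\dots,f_N$ with probabilities $\lambda_1,\dots,\lambda_N$. The risk $F_\lambda=\sum_i\lambda_if_i$ is regular, so $\nabla F_\lambda$ is a homeomorphism from $\mathbb R^d$ onto $\operatorname{int}K$ [17, Theorem 26.5]. Hence $\pi(\operatorname{int}K)=1$, and for every Borel set $E$,

$$
\pi\big(\nabla F_\lambda(E)\big)=\Pr(\hat w\in E)=\sum_{i_1,\dots,i_n}\lambda_{i_1}\cdots\lambda_{i_n}\,A(f_{i_1},\dots,f_{i_n})(E). \tag{4}
$$

Choose the $f_i$ from Lemma 10, with parameters $(g_i,H_i)$. Put $g_\lambda=\sum_i\lambda_ig_i$ and $H_\lambda=\sum_i\lambda_iH_i$. For every sufficiently small ball $E$ centered at zero, (4) shows that

$$
\lambda\ \mapsto\ \frac{\pi(g_\lambda+H_\lambda E)}{\operatorname{vol}E}\quad\text{belongs to }\mathcal P_n. \tag{5}
$$

*Step 1: $\pi$ has a polynomial density.* Let the $g_i$ be the vertices of a $d$-dimensional simplex $\Delta\subset\operatorname{int}K$, and let all $H_i=I$. By (5), the function $u\mapsto\pi(u+E)/\operatorname{vol}E$ is a polynomial of degree at most $n$ on $\Delta$.

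As $E$ shrinks, these functions converge to $\pi$ in the sense of distributions on $\operatorname{int}\Delta$. A finite-dimensional space is closed under such limits, so $\pi$ has a polynomial density there. Overlapping simplices give the same polynomial, and $\operatorname{int}K$ is connected. Thus $\pi$ has a single polynomial density $p$ on $K$.

*Step 2: removing the determinant.* Shrinking $E$ in (5) now gives

$$
p(g_\lambda)\det H_\lambda\in\mathcal P_n .
$$

By closedness, this holds for all $g_i\in K$ and all positive semidefinite $H_i$. Take $N>d$, with $H_i=e_ie_i^\top$ for $i\le d$ and $H_i=0$ for $i>d$. We obtain

$$
\lambda_1\cdots\lambda_d\;p(g_\lambda)\in\mathcal P_n .
$$

This function vanishes on the face $\lambda_i=0$ for each $i\le d$. Its coefficients are nonnegative, so every monomial that appears is divisible by $\lambda_1\cdots\lambda_d$. The function is nonzero for suitable $g_i$, and therefore $k:=n-d\ge0$.

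Divide by $\lambda_1\cdots\lambda_d$, and then set these $d$ variables to zero. We conclude that for any finite list of points $g_i\in K$,

$$
p(g_\lambda)\in\mathcal P_k. \tag{6}
$$

*Step 3: positivity.* Applying (6) to $d+1$ affinely independent points shows that $\deg p\le k$. If $k=0$, then $p$ is constant, as required.

Otherwise, polarization gives a symmetric function $\Psi$ of $k$ arguments, affine in each, with $p(u)=\Psi(u,\dots,u)$. For any $g_1,\dots,g_k\in K$,

$$
p(g_\lambda)=\sum_{i_1,\dots,i_k}\lambda_{i_1}\cdots\lambda_{i_k}\Psi(g_{i_1},\dots,g_{i_k}).
$$

The coefficient of $\lambda_1\cdots\lambda_k$ is $k!\,\Psi(g_1,\dots,g_k)$, which is nonnegative by (6). So $p$ is a Bernstein density of order $k$.

*Step 4: uniqueness.* Take any regular $f_1,\dots,f_n$. Identity (4) holds for both $A$ and $Q$, with the same left side. Comparing the coefficients of $\lambda_1\cdots\lambda_n$ shows that the average of $A$ over all orderings of the sample equals $Q$. ∎

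**Proof of Theorem 5.** By Theorem 4, the gradient has a Bernstein density $p$ of order $k=n-d$. Fix $v\in\partial K$ and $r\in(-1,1)$. Write $rv=\frac{1+r}2v+\frac{1-r}2(-v)$ and expand $\Psi$. This gives coefficients $b_j(v)\ge0$ such that

$$
p(rv)=\sum_{j=0}^k b_j(v)(1+r)^j(1-r)^{k-j}.
$$

Consequently,

$$
p(rv)+p(-rv)=2(1-r^2)^{k/2}\sum_{j=0}^kb_j(v)\cosh\big((2j-k)\operatorname{artanh}r\big).
$$

The last sum is nondecreasing in $r\in[0,1)$. Now use polar coordinates for $\|\cdot\|_K$, whose angular measure is symmetric. The density of $\|\nabla F(\hat w)\|_K$ is then $r^{d-1}(1-r^2)^{k/2}$ times a nondecreasing function.

A nondecreasing likelihood ratio implies stochastic dominance. Under the density proportional to $r^{d-1}(1-r^2)^{k/2}$, the variable $r^2$ has law $\mathrm{Beta}(\frac d2,\frac k2+1)$, which proves the claim. ∎

## 4 MULTIVARIATE ORDER STATISTICS

We show that Algorithm 1 computes the only point in the support of $Q$.

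**Proof of Theorem 6.** Let $K$ be the simplex with vertices $0,e_1,\dots,e_d$. With the convention $w_0=0$, define

$$
f_z(w)=\max_{0\le j\le d}(z_j+w_j)-\max_{0\le j\le d}z_j .
$$

These losses belong to $\mathcal F_K$ and are full. Ties at a fixed $w$ have probability zero, so $F$ is differentiable. The $j$th barycentric coordinate of $\nabla F(w)$ is the probability that class $j$ attains the maximum.

Let $p$ be the $\mathrm{Dirichlet}(c_0,\dots,c_d)$ density. It is the second example after Definition 1, with $m_j=c_j-1$, and its order is $n-d$. By Theorem 2, it suffices to prove that almost surely every $w$ in the support of $Q$ satisfies $w_j=V_j-V_0$ for all $j$.

*The graph of ties.* Write $z_{i,j}$ for the score of example $i$ in class $j$. Given $w$, form a bipartite graph by joining each example to the classes that maximize $z_{i,j}+w_j$. A cycle through distinct examples $i_1,\dots,i_r$ and distinct classes $j_1,\dots,j_r$ would imply

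$$
\sum_{t=1}^r\big(z_{i_t,j_t}-z_{i_t,j_{t+1}}\big)=0,\qquad j_{r+1}=j_1 .
$$

The summands are independent and have no atoms, and the equation does not involve $w$. There are finitely many possible cycles. So, almost surely, the graph is a forest for every $w$ simultaneously.

A forest on $n+d+1$ vertices has at most $n+d$ edges. Hence the set $T$ of examples with degree at least two has size at most $d$. If $|T|=d$, each example in $T$ has degree two. Viewed as edges between classes, these examples then form a spanning tree.

*The support of $Q$.* Fix $w$. For $i\notin T$, the loss of example $i$ is affine near $w$, and its gradient is a vertex of $K$. Smooth the losses with mollifiers of shrinking compact support. On a fixed neighborhood of $w$, the term indexed by $S$ in (3) then eventually vanishes unless $S\subseteq T$. Since $|T|\le d$, this forces $S=T$.

On vertices of $K$, the function $\Psi$ vanishes unless vertex $j$ occurs exactly $c_j-1$ times for each $j$. By the continuity in Lemma 9, $w$ can therefore lie in the support of $Q$ only if both of the following hold:

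* The tied examples form a spanning tree on the classes.
* For each $j$, exactly $c_j-1$ untied examples prefer class $j$.

*Identifying the point.* Take such a $w$, and root the tree at class $j$. Send each untied example to its preferred class, and each tied example to its endpoint farther from the root. Class $j$ receives $c_j-1$ examples, and every other class $l$ receives $c_l$.

Each example is sent to a maximizer of $z_{i,l}+w_l$. The total contribution of the offsets $w_l$ is the same for all assignments with these counts, so this assignment has maximum total score. Hence

$$
V_j=\sum_{i=1}^n\max_l(z_{i,l}+w_l)-\sum_{l=0}^dc_lw_l+w_j .
$$

Only the last term depends on $j$, so $w_j=V_j-V_0$. ∎

## 5 CONCLUSIONS

For convex losses with bounded subgradients, a finite i.i.d. sample suffices to reproduce exactly the law of a randomly tilted population minimizer. The construction spends $d$ examples on a volume factor and the rest on concentrating the tilt, and every distribution-free estimator has this form.

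Our unbiasedness statements concern the population gradient. They do not imply that $\hat w$ itself is unbiased, and they do not cover the unbounded gradients of the square loss treated in [7]. Theorem 5 applies only to distribution-free estimators. Their variance is dictated by $K$, and it can exceed that of empirical risk minimization by a factor of $d$ when the gradients are isotropic.

It remains open whether knowledge of the input distribution can remove this factor while preserving exactness. Another open problem is to sample from $Q$ in polynomial time for quantile and logistic regression.

## A MIXED VOLUME SAMPLING: PROOFS

**Proof of Lemma 8.** Let $f_j\to f$ in $\mathcal F_K$. For almost every $u$, each of the functions $f_j(w)-u^\top w$ and $f(w)-u^\top w$ has at most one minimizer. Fix such a $u$.

Suppose that $w_f(u)\neq\bot$, and consider any sphere centered at $w_f(u)$. The minimum of $f(w)-u^\top w$ on this sphere is strictly larger than its value at the center. The same holds for $f_j$ when $j$ is large. By convexity, $w_{f_j}(u)$ then exists and lies inside the sphere. Thus $w_{f_j}(u)\to w_f(u)$.

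Suppose instead that $w_f(u)=\bot$. No subsequence of $w_{f_j}(u)$ can remain in a compact set, since a limit point would minimize $f(w)-u^\top w$.

In both cases $h(w_{f_j}(u))\to h(w_f(u))$, where $h(\bot)=0$. Dominated convergence gives $\nu_{f_j}(h)\to\nu_f(h)$.

If $f$ is $C^2$, the area formula for the map $\nabla f$ gives

$$
\int h(w)\,p(\nabla f(w))\det\nabla^2f(w)\,dw=\int_Kp(u)\sum_{w:\,\nabla f(w)=u}h(w)\,du .
$$

For almost every $u$, the sum equals $h(w_f(u))$. The right side is therefore $\nu_f(h)$. ∎

## B DISTRIBUTION-FREE ESTIMATORS: PROOFS

**Proof of Lemma 10.** The function

$$
\beta(u)=\int_{\mathbb R^d}e^{u^\top w-h_K(w)}\,dw
$$

is finite, smooth and convex on $\operatorname{int}K$. If $u\in\partial K$, the exponent is Lipschitz in $w$ and vanishes along a ray, so the integral is infinite. By Fatou's lemma, $\beta(u)\to\infty$ as $u\to\partial K$.

Define

$$
\varphi(u)=\tfrac12(u-g)^\top H^{-1}(u-g)+\max\{\beta(u)-\beta(g)-1,\ 0\}^2
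$$

on $\operatorname{int}K$, and set $\varphi=+\infty$ elsewhere. This function is closed, strictly convex and differentiable on its domain, and it tends to infinity at the boundary. Its domain is bounded, so $f=\varphi^*$ is finite everywhere.

By [17, Theorem 26.5], $f$ is differentiable and strictly convex, and $\nabla f=(\nabla\varphi)^{-1}$ maps $\mathbb R^d$ onto $\operatorname{int}K$. Also $f(0)=-\min\varphi=0$. Hence $f$ is a regular member of $\mathcal F_K$. Near $g$ we have $\nabla\varphi(u)=H^{-1}(u-g)$, so $\nabla f(w)=g+Hw$ near zero. ∎
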